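# The Worst-case Cost of Preserving Minimum Phase in $\mathcal H_\infty$ Model Reduction: Root-exponential for Scalar Systems, Unbounded for Multivariable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalizations of balanced truncation, and their recent data-driven implementations, are meant to pass a property of a system on to its reduced model. For passivity and contractivity this costs no extra states if the $\mathcal H_\infty$ error is allowed to double. This paper determines the corresponding worst-case cost for minimum phase, meaning stability of both the model and its inverse.

Suppose that a scalar minimum-phase system lies within $\epsilon$ of a stable system of order $r$ in the $\mathcal H_\infty$ norm. We show that it lies within an absolute constant times $\epsilon$ of a minimum-phase system of order at most $\exp(C\sqrt r)$, regardless of its own order, its gain, and the distance of its zeros from the imaginary axis. This growth is optimal: for every fixed error factor there is a $c>0$ such that, for all large $r$, some systems need order $\exp(c\sqrt r)$. For square systems with two or more inputs, no bound in terms of $r$ and the error factor alone exists, already for $r=2$.

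The lower bounds apply to every reduction method, intrusive or data-driven. The same root-exponential law governs stable controllers of nearly minimal gain for scalar biproper plants with stable zeros.

**Keywords:** Balanced truncation, Data-driven, Minimum phase, Rational approximation, Strong stabilization

## 1 Introduction

Model order reduction (MOR) replaces a dynamical system $G$ by a reduced-order model (ROM) with fewer states. For a stable linear system, the benchmark is $E_r(G)$, the infimum of the $\mathcal H_\infty$ errors of stable ROMs of order at most $r$. In terms of the Hankel singular values $\sigma_i$,
$$\sigma_{r+1}(G)\le E_r(G)\le 2\sum_{i>r}\sigma_i(G),\tag{1}$$
and balanced truncation (BT) delivers a ROM within the upper bound (Moore 1981; Enns 1984; Glover 1984).

Applications often need more than stability. Positive-real BT preserves passivity (Desai and Pal 1984), and bounded-real BT preserves contractivity (Opdenacker and Jonckheere 1988). Balanced stochastic truncation (BST) and self-weighted BT (SWBT) preserve minimum phase (Green 1988; Zhou 1995), which is needed whenever the ROM is to be stably inverted.

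These methods have recently been recast in terms of transfer function samples. Gosea et al. (2022) did so for BT. Reiter et al. (2025) treated several generalizations, assuming samples of spectral factors. Zulfiqar et al. (2025) gave a common interpolatory framework for seven variants that uses samples of $G$ alone; see also Zulfiqar (2026). In their illustrative example, all seven variants have nearly the same error at the same order. This raises a question that comes before the choice of algorithm: is each of these properties really available at about the order of an unconstrained ROM?

For passivity and contractivity the answer is yes, by an elementary argument. Minimum phase is not a convex constraint, and the argument fails. Let $E_n^{\rm mp}(G)$ be the infimum of the errors of minimum-phase ROMs of order at most $n$. Let $N_m(r,K)$ be the least $n$ such that
$$E_n^{\rm mp}(G)\le K\,E_r(G)\quad\text{for every minimum-phase }m\times m\text{ system }G,$$
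and put $N_m(r,K)=\infty$ if there is none. We prove that there are absolute constants $c,C>0$ and $K_0\ge1$ such that
$$\exp\Big(c\sqrt{r/\log 4K}\Big)\le N_1(r,K)\le\exp\big(C\sqrt r\big)\qquad(K\ge K_0,\ r\ge C\log4K),\tag{2}$$
whereas
$$N_m(r,K)=\infty\qquad(m\ge2,\ r\ge2,\ K\ge1).\tag{3}$$

We know of no earlier proof that $N_1(r,K)$ is finite, or that it grows faster than linearly. The bounds for BST and SWBT, for phase matching (Green and Anderson 1989), and for magnitude or phase fitting (Sandberg et al. 2007) concern relative errors. They are not controlled by $E_r(G)$, because relative accuracy requires resolving frequency bands in which $G$ is negligible.

The closest earlier work concerns stabilization by stable controllers (Youla et al. 1974). Smith and Sondergeld (1986) showed that nearly coincident unstable poles and zeros can force such controllers to have arbitrarily high order. Our proof of (3) embeds their mechanism in a $2\times2$ system. The scalar lower bound instead uses Bode's gain–phase relation (Bode 1945). The upper bound borrows from Treil (1992) the idea of choosing branches of a logarithm on a sublevel set and correcting them through a $\bar\partial$-equation. Its main new ingredients are Propositions 8 and 9, which control the size of that logarithm.

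Section 2 collects the classical tools. Section 3 proves the lower bounds and Section 4 the upper bound. Section 5 gives applications, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

A system is a proper real rational matrix, and its order is its McMillan degree. It is *minimum phase* if it is square, stable, and has a proper stable inverse. We write $\|\cdot\|$ for the $\mathcal H_\infty$ norm and $j$ for the imaginary unit. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

The substitution $z=(1-s)/(1+s)$ maps the right half-plane onto the unit disc $\mathbb D$, with boundary $\mathbb T$, and preserves norms and orders. We use whichever variable is convenient. A *unit* is a scalar rational function with no poles or zeros in $\overline{\mathbb D}$, so the real units are the scalar minimum-phase systems.

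Auxiliary functions may have complex coefficients. *Symmetrizing* $f$ means replacing it by $\frac12\big(f(z)+\overline{f(\bar z)}\big)$, which is real and has at most twice the degree. On $\mathbb T$, the complex conjugate of a rational function is again rational, of the same degree.

### 2.1 Passivity and Contractivity

The following observation is standard and is included for comparison.

**Proposition 1.** *Let $G$ and $R$ be stable, with $\|G-R\|\le\epsilon$. If $G$ is positive-real, so is $R+\epsilon I$. If $G$ is bounded-real, so is $R/(1+\epsilon)$. In either case the new model is within $2\epsilon$ of $G$.*

*Proof.* In the first case, $R+R^*\ge-2\epsilon I$ on the imaginary axis. In the second, $\|R\|\le1+\epsilon$. Each correction moves $R$ by at most $\epsilon$. ∎

### 2.2 Rational Nehari Approximation (Adamjan et al. 1971; Glover 1984)

If $f$ is rational without poles on $\mathbb T$, its best uniform approximant from $\mathcal H_\infty$ is rational, of degree at most $C\deg f$. We use this fact in the following form.

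**Proposition 2.** *Let $\gamma$ and $\varrho^2$ be rational without poles on $\mathbb T$, with $\varrho>0$ on $\mathbb T$. Let $B$ be a finite Blaschke product, possibly $1$. Assume that $\gamma$, $\varrho^2$ and $B$ have degree at most $d$. If $\chi\in\mathcal H_\infty$ satisfies $|\chi-\gamma|\le\varrho$ on $\mathbb T$, then so does some stable rational $\hat\chi\in\chi+B\mathcal H_\infty$ of degree at most $Cd$.*

*Proof.* Spectral factorization gives a unit $O$ of degree at most $d$ with $|O|=\varrho$ on $\mathbb T$. Choose a polynomial $P$ of degree at most $d$ with $\chi-P\in B\mathcal H_\infty$. The function $(\gamma-P)/(BO)$ is within distance $1$ of $\mathcal H_\infty$. If $f_0$ is its best approximant, take $\hat\chi=P+BOf_0$. ∎

### 2.3 Normalized Factorization (Potapov 1960)

Let $R$ be a scalar stable system of order at most $r$, where $r\ge1$. There is a real unit $F$ of degree at most $r$ with $F(0)>0$ and $|F|^2=1+|R|^2$ on $\mathbb T$. Put
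$$w=\frac1F,\qquad \rho=\frac RF,\qquad \Omega=\Big\{z\in\overline{\mathbb D}:|w(z)|<\tfrac1{16}\Big\}.\tag{4}$$

The column $(\rho,w)^T$ is stable, has degree at most $r$, and has unit length on $\mathbb T$. It therefore has a Blaschke–Potapov factorization $\prod_{i=1}^r(I-P_i+b_iP_i)\,\mathbf e$. Here $\mathbf e$ is a constant unit vector, the $P_i$ are orthogonal projections (possibly zero), and the $b_i$ are automorphisms of $\mathbb D$. All factors are contractions, so for $z,z'\in\overline{\mathbb D}$,
$$\max\{|\rho(z)-\rho(z')|,\,|w(z)-w(z')|\}\le\delta(z,z'):=\sum_{i=1}^r|b_i(z)-b_i(z')|.\tag{5}$$

### 2.4 Correction on a Sublevel Set (Carleson 1962; Garnett 2007)

The next statement is a standard consequence of the proof of the corona theorem.

**Proposition 3.** *There is an absolute constant $C_0$ with the following property. If $f$ is analytic near $\Omega$ and $|f|\le\alpha$ on $\Omega$, where $\alpha>0$, then some stable rational $v$ satisfies*
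$$\|v\|\le C_0\alpha,\qquad |v-f|\le C_0\alpha|w|\ \text{ on }\Omega\cap\mathbb T.$$

*Proof.* See Appendix A. ∎

## 3 Lower Bounds on the Order of Minimum-phase ROMs

A minimum-phase system can produce phase lag only by attenuating at some frequencies. A resonance prevents strong attenuation nearby, yet costs few states. This section places resonances so that the required attenuation is pushed to very high frequencies, where it must be very deep.

### 3.1 Scalar Systems

For integers $k\ge1$, $p\ge2$ and $\nu\ge1$, put $q=100\sqrt k$ and $\omega_i=q\sinh(i/q)$ for $|i|\le k$. Define
$$Z(s)=\sum_{|i|\le k}\frac{32p}{s-j\omega_i},\qquad H=\frac Z{1+Z},\qquad L(s)=\Big(1+\frac s{8\nu}\Big)^{-\nu},\qquad G_0=H^pL.$$

The filter $H$ is an imaginary-axis interpolant of the form used by Zulfiqar et al. (2025), with all data equal to $1$. The factor $L$ approximates the delay $e^{-s/8}$. Since $Z$ is positive-real, $G_0$ is stable, has no zeros in the open right half-plane, and satisfies $\|G_0\|\le1$.

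The first proposition shows that $G_0$ is easy to reduce without constraints.

**Proposition 4.** *There is an absolute constant $C_1$ such that $E_n(G_0)\le C2^{-tp}$ for all integers $t\ge1$ and $n\ge C_12^tpk$.*

*Proof.* See Appendix B. ∎

The second shows that it is hard to reduce without creating unstable zeros.

**Proposition 5.** *There is an absolute constant $k_0$ such that the following holds when $k\ge k_0$ and $\nu$ is sufficiently large in terms of $k$. Every stable rational $U$, real or complex, that has no zeros in the open right half-plane and satisfies $\|U-G_0\|<5/8$ has degree at least $\exp(\sqrt k/200)$.*

*Proof.* Replacing $U(z)$ by $U(\tau z)$ with $\tau<1$ close to $1$, we may assume that $U$ is a unit. Let $n$ be its degree, and put $\Phi=\log(2/U)$ and $u=\operatorname{Re}\Phi\ge0$. Take $k_0$ large enough that $X:=\omega_k\ge2q$.

Call $s=1+j\omega$ a test point if $|\omega-\omega_i|\le1$ for some $i$. At a test point, $\operatorname{Re}Z\ge16p$. Hence $|H-1|\le1/(16p)$ and $|H^p-1|\le e^{1/16}-1$. For large $\nu$ it follows that $|G_0e^{s/8}-1|\le1/8$ and $|G_0|\ge3/4$ at all test points. There we have $|U|\ge1/8$, so $u\le3$, and also $|U/G_0-1|<1$.

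Every point $1+j\omega$ with $|\omega|\le q$ is a test point, because the gaps between consecutive $\omega_i$ that meet $[-q,q]$ have length at most $2$. On this segment, $Ue^{s/8}$ is a product of two functions with positive real part. The Poisson–Schwarz formula therefore gives
$$\frac q4-2\pi\le\operatorname{Im}\big(\Phi(1+jq)-\Phi(1-jq)\big)=\frac1\pi\int_{\mathbb R}\kappa(t)\,u(jt)\,dt,\tag{6}$$
where
$$\kappa(t)=\frac{t-q}{1+(t-q)^2}-\frac{t+q}{1+(t+q)^2}.$$
For $|t|\ge2q$ we have $|\kappa(t)|\le8q/t^2$.

Let $I=[\omega_i,\omega_{i+1}]$ be a gap, so that $|I|\ge1$. The Poisson formula and $u(1+j\omega_i)\le3$ give
$$\int_Iu(jt)\,dt\le3\pi(1+|I|^2)\le20|I|^2.\tag{7}$$

The gaps meeting $[-2q,2q]$ have length at most $3$. Since $|\kappa(t)|\le2/(1+|t-q|)+2/(1+|t+q|)$, they contribute at most $C\log q$ to (6).

Each other gap satisfies $|I|\le2\min_{t\in I}|t|/q$, so (7) gives $\int_I|\kappa|u\le640/q$. There are at most $2k=2q^2/10^4$ such gaps, and together they contribute less than $q/20$ to (6).

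For large $k$, the frequencies $|t|>X$ must therefore contribute at least $q/8$. Thus $\int_{|t|>X}u(jt)\,t^{-2}dt\ge\pi/64$, and
$$u(X)=\frac1\pi\int_{\mathbb R}\frac{X\,u(jt)}{X^2+t^2}\,dt\ge\frac X{128}.$$

On the other hand, every pole and zero of $U$ is at distance at least $x$ from a point $x>0$. So $|U'(x)/U(x)|\le2n/x$, and $u(X)\le3+2n\log X$. Since $X=q\sinh(\sqrt k/100)$, the claim follows for large $k$. ∎

**Theorem 6.** *Let $0<\epsilon\le1/4$ and $r\ge C\log(1/\epsilon)$. There is a scalar minimum-phase system $G$ with the following properties:*

1. *$\|G\|\le1$, $E_r(G)\le\epsilon$, and $2\sum_{i>r}\sigma_i(G)\le r\epsilon$.*
2. *Every stable rational $U$ without zeros in the open right half-plane that satisfies $\|G-U\|\le1/2$ has order at least $\exp\big(c\sqrt{r/\log(1/\epsilon)}\big)$.*

*Proof.* Suppose that $r\ge2C_1pk$. Proposition 4 gives $E_n(G_0)\le C2^{-tp}$ for $2^{t-1}r\le n<2^tr$. Summing over $t$ and using (1), we obtain
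$$E_r(G_0)\le C2^{-p},\qquad 2\sum_{i>r}\sigma_i(G_0)\le Cr2^{-p}.$$

Choose the least $p\ge2$ with $C2^{-p}\le\epsilon/2$, and put $k=\lfloor r/(2C_1p)\rfloor$. The hypothesis on $r$ ensures that $k\ge k_0$. Choose $\nu$ as in Proposition 5.

For $0<\tau<1$, the function $G(z)=G_0(\tau z)$ is a real unit of the same degree as $G_0$. As $\tau\to1$, it converges uniformly to $G_0$, and its Hankel singular values converge as well. For $\tau$ close to $1$, property 1 holds and $\|G-G_0\|<1/8$. Property 2 then follows from Proposition 5. ∎

Taking $\epsilon=1/(4K)$ proves the lower bound in (2).

**Remark 1.** If $k$ resonances cover a frequency ratio $e^S$, the gaps have relative width about $S/k$. By (7), the delay they can supply is of the size of the sum of the squared relative widths, namely $S^2/k$. This explains the square root. Sums of this kind also define the short families of intervals of Beurling and Malliavin (1967).

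### 3.2 Multivariable Systems

**Theorem 7.** *Let $m\ge2$, $0<\epsilon\le1/2$ and $n\ge1$. There is a minimum-phase $m\times m$ system $G$ with $E_2(G)\le\epsilon$ such that every minimum-phase $U$ with $\|G-U\|\le1/2$ has order at least $n$. The norm of $G$ depends on $n$ and $\epsilon$.*

*Proof.* Let $\nu=5n+2$. Write $(1+z/2)^{2\nu}=1+\nu z+z^2h(z)$, put $\beta=\|h\|$, and define
$$G(z)=\begin{bmatrix}1+\nu z&-\beta z^2/\epsilon\\ \epsilon h(z)/\beta&1\end{bmatrix}\oplus I_{m-2}.$$
Its determinant is $(1+z/2)^{2\nu}$, so $G$ is minimum phase. Setting the $(2,1)$ entry to zero gives a system of order $2$, so $E_2(G)\le\epsilon$.

Write $U=G+\Delta$, and partition all matrices after the first row and column. Then $\|U_{22}-I\|\le1/2$, $\|U_{22}^{-1}\|\le2$ and $\|U_{21}\|\le1$. The Schur complement
$$S=U_{11}-U_{12}U_{22}^{-1}U_{21}=1/(U^{-1})_{11}$$
is a unit whose degree is at most the order of $U$.

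Modulo $z^2\mathcal H_\infty$, we have $S=1+\nu z+e$, where $e=\Delta_{11}-\Delta_{12}U_{22}^{-1}U_{21}$ has norm at most $3/2$. Hence $|S(0)|\le5/2$ and $|S'(0)|\ge\nu-3/2$. A unit satisfies $|S'(0)/S(0)|\le2\deg S$, so $\deg S\ge n$. ∎

Taking $\epsilon=1/(4K)$ proves (3).

## 4 Minimum-phase ROMs of Root-exponential Order

This section shows that the scalar systems of Section 3.1 are the hardest ones, up to the constant in the exponent. In Sections 4.1 and 4.2, $G$ is a real unit with $G(0)>0$, and $R$ is a stable system of order at most $r$ with $\|G-R\|\le1$. With the notation (4), put
$$g=Gw,\qquad\phi=2-\log g,$$
taking the branch that is real at $0$. Then $|g-\rho|\le|w|$ and $\|g\|\le\sqrt2$, so $\operatorname{Re}\phi\ge1$.

The representation $G=e^2Fe^{-\phi}$ exhibits $G/F$ as a delay in the variable $\phi$. The size of $\phi$ is not bounded in terms of $r$. However, $\phi$ has to be matched only where $w$ is small, and only modulo $2\pi j$. We use this freedom to replace it by a function of size $\exp(C\sqrt r)$.

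### 4.1 Covering the Range of the Logarithm

**Proposition 8.** *There are disjoint open intervals $J_1,\dots,J_k\subset\mathbb R$, of lengths $a_i\ge1$, such that*
$$\sum_ia_i^{1/4}\le Cr,\qquad\phi(\Omega)\subset\bigcup_i\{s:1\le\operatorname{Re}s\le a_i,\ \operatorname{Im}s\in J_i\}.$$

*Proof.* See Appendix C. ∎

### 4.2 Relocating the Attenuation

An attenuation profile $\mu$ produces the group delay $\int(t-x)^{-2}d\mu(t)$ at the frequency $x$. The next proposition says that a nearly unit delay at prescribed frequencies never requires attenuation more than root-exponentially far away. It is the counterpart of Proposition 5.

**Proposition 9.** *Let $x_1,\dots,x_k$ be distinct real numbers, where $k\ge1$. Let $a_i\ge1$, $n=\sum_ia_i^{1/4}$ and $d>0$. There is a finitely supported positive measure $\mu$ on*
$$\Big\{t\in\mathbb R:\ d\le\min_i|t-x_i|\le d\exp(C\sqrt n)\Big\}$$
*such that*
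$$\Big|\int\frac{d\mu(t)}{(t-x_i)^2}-1\Big|\le\frac1{a_i},\qquad i=1,\dots,k.\tag{8}$$

*Proof.* See Appendix D. ∎

**Proposition 10.** *There is a real function $\chi$, analytic on $\overline{\mathbb D}$, with $\|\chi\|\le\exp(C\sqrt r)$ and $\|Fe^\chi-R\|\le C_2$, where $C_2\ge1$ is an absolute constant.*

*Proof.* If $\Omega$ is empty, then $\|F\|\le16$ and we take $\chi=0$. Otherwise, let $x_i$ be the midpoints of the intervals of Proposition 8, and apply Proposition 9 with $d=4\max_ia_i^2$. Define the positive-real function
$$\psi(s)=\int\frac{d\mu(t)}{s-jt}.$$
Summing (8) over $i$ gives $\mu(\mathbb R)\le2kd^2\exp(C\sqrt r)$. Since $k$ and $d$ are polynomially bounded in $r$, we have $|\psi(s)|\le\exp(C\sqrt r)$ for $\operatorname{Re}s\ge1$.

The value $\psi(jx_i)$ is imaginary, and $|\psi'(jx_i)-1|\le1/a_i$ by (8). For $|s-jx_i|\le2a_i\le d/2$,
$$|\psi''(s)|\le16\int\frac{d\mu(t)}{|t-x_i|^3}\le\frac{32}d.$$
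Taylor's formula gives $|\psi(s)-\psi(jx_i)-(s-jx_i)|\le18$ on this disc. Hence there is an integer $l_i$ such that $|\psi(s)-s-4\pi jl_i|\le25$ there.

Define $f=\log g+\psi\circ\phi-4\pi jl_i$ wherever $\operatorname{Im}\phi\in J_i$. By Proposition 8, $f$ is analytic near $\Omega$ and $|f|\le27$ on $\Omega$. Let $v$ be given by Proposition 3, and put $\chi_0=v-\psi\circ\phi$. Then $\operatorname{Re}\chi_0\le C$, $\|\chi_0\|\le\exp(C\sqrt r)$, and
$$\operatorname{dist}(\chi_0-\log g,\,4\pi j\mathbb Z)\le C|w|\quad\text{on }\Omega\cap\mathbb T.$$

The symmetrization $\chi$ of $\chi_0$ satisfies the same three bounds, with $2\pi j\mathbb Z$ in place of $4\pi j\mathbb Z$. Thus $|e^\chi-g|\le C|w|$ on $\Omega\cap\mathbb T$. This also holds on the rest of $\mathbb T$, where $|w|\ge1/16$ and both functions are bounded by a constant. Multiplying by $|F|$ gives $\|Fe^\chi-G\|\le C$. ∎

### 4.3 Construction of the ROM

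A bounded logarithm can be converted into a rational unit at polynomial cost.

**Proposition 11.** *There is an absolute constant $\eta\in(0,1)$ with the following property. Let $R$ be a scalar stable system of order at most $r$, with $w$ and $\rho$ as in (4). Suppose that $\chi$ is real and analytic on $\overline{\mathbb D}$, that $\|\chi\|\le\Lambda$ with $\Lambda\ge1$, and that $|e^\chi-\rho|\le\eta|w|$ on $\mathbb T$. Then there is a real unit $U$ of degree at most $Cr^2\Lambda^6$ with $\|U-R\|\le C$.*

*Proof.* See Appendix E. ∎

**Theorem 12.** *There is an absolute constant $K_0$ with the following property. Let $G$ be a scalar minimum-phase system of any order. Let $R$ be stable of order at most $r$, where $r\ge1$, and let $\|G-R\|\le\epsilon$ with $\epsilon>0$. Then there is a minimum-phase $U$ of order at most $\exp(C\sqrt r)$ with $\|G-U\|\le K_0\epsilon$. In particular,*
$$E_n^{\rm mp}(G)\le K_0E_r(G)\le2K_0\sum_{i>r}\sigma_i(G)\qquad\text{for }n\ge\exp(C\sqrt r).$$

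*Proof.* After scaling and a possible change of sign, $\epsilon=1$ and $G(0)>0$. Take $\chi$ from Proposition 10. Put $\tau=\eta/C_2$, and let $\tilde F,\tilde w,\tilde\rho$ be the functions (4) for $\tilde R=\tau R$.

The real unit $\tau F/\tilde F$ is positive at $0$, has degree at most $2r$, and has modulus between $\tau$ and $1$. Each of its poles and zeros contributes less than $\pi/2$ to its argument. Therefore
$$\tilde\chi=\chi+\log(\tau F/\tilde F)$$
has norm at most $\exp(C\sqrt r)$. Moreover, on $\mathbb T$,
$$|e^{\tilde\chi}-\tilde\rho|=\tau|\tilde w|\,|Fe^\chi-R|\le\eta|\tilde w|.$$
Proposition 11 gives a real unit $\tilde U$ of degree at most $\exp(C\sqrt r)$ with $\|\tilde U-\tau R\|\le C$. Take $U=\tilde U/\tau$. The last assertion follows by letting $\epsilon$ decrease to $E_r(G)$ and using (1). ∎

This completes the proof of (2).

## 5 Applications

**Example 1: BT versus BST and SWBT**

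Take $\epsilon=r^{-2}$ in Theorem 6, with $r$ large. Ordinary BT reduces the resulting system, whose gain is at most $1$, to order at most $r$ with error at most $1/r$. Every minimum-phase ROM, including those produced by BST or SWBT, needs order $\exp(c\sqrt{r/\log r})$ to reach even the error $1/2$. No choice of Gramians avoids this.

**Example 2: Data-driven Implementations**

The ROMs of Gosea et al. (2022), Reiter et al. (2025) and Zulfiqar et al. (2025) are compressions of Loewner-type matrices. For a scalar system, their order is at most the number of samples. For the systems of Theorem 6, these methods cannot return a minimum-phase ROM with error at most $1/2$ from fewer than $\exp(c\sqrt{r/\log(1/\epsilon)})$ samples, wherever the samples are taken.

This is consistent with Theorem 7 of Zulfiqar et al. (2025). That result locates the zeros of an interpolant, but does not assert its stability or bound its error.

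**Example 3: Stable Controllers**

Let $P$ be a scalar biproper plant of order at most $r$, possibly unstable, with all zeros in the open left half-plane. Then $R=1/P$ is stable. A stable controller $Q$ internally stabilizes $P$ exactly when $R+Q$ is a unit. Suppose that one such controller has gain at most $\gamma$. By Theorem 12, there is one with gain at most $(K_0+1)\gamma$ and order at most $\exp(C\sqrt r)$.

Conversely, fix $K\ge1$ and a large $r$. Take $G$ from Theorem 6 with $\epsilon=1/(8K)$, and choose a stable biproper $R$ of order at most $r$ with $\|G-R\|\le\gamma:=2\epsilon$. The controller $G-R$ stabilizes $1/R$. Any stable stabilizing $Q$ with $\|Q\|\le K\gamma$ satisfies $\|R+Q-G\|\le1/2$. Its order is therefore at least $\exp(c\sqrt{r/\log8K})-r$.

## 6 Conclusion

The properties preserved by the generalizations of BT have very different worst-case costs. To match the best stable ROM of order $r$ within a sufficiently large fixed factor in $\mathcal H_\infty$ error, passivity and contractivity need only order $r$. Minimum phase needs order $\exp(\Theta(\sqrt r))$ for scalar systems, and no function of $r$ suffices for multivariable systems.

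The constants obtained here are large, and the construction is not proposed as a practical algorithm. The hard scalar systems have resonances spread over a wide frequency range, so the results do not conflict with good performance on standard benchmarks. The best value of $K_0$ remains open. So does the multivariable cost when the ratio $\|G\|/E_r(G)$ is bounded.

## Appendix A

*Proof of Proposition 3.* Write $d\lambda=\log(1/|z|)\,dA$, where $dA$ is area measure. We use two classical facts about functions that are smooth on $\overline{\mathbb D}$.

- *Uchiyama's lemma* (see Nikolski 1986). If $Y$ is subharmonic and $0\le Y\le1$, then $\Delta Y\,d\lambda$ has Carleson norm at most $C$.
- *Wolff's theorem* (Garnett 2007, Chapter VIII). If $|h|^2d\lambda$ and $|\partial h|\,d\lambda$ have Carleson norms at most $1$, then $\bar\partial b=h$ has a solution that is continuous on $\overline{\mathbb D}$ and satisfies $|b|\le C$ on $\mathbb T$.

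Assume that $\alpha=1$. Fix a smooth function $0\le\vartheta\le1$ with compact support in $\{|z|<1/16\}$ and equal to $1$ on $\{|z|\le1/32\}$. Put $\kappa=\vartheta\circ w$ and $u=\kappa^2f/w$, extended by zero outside $\Omega$. The function $h=\bar\partial u$ vanishes where $|w|<1/32$. Hence
$$|h|\le C|w'|,\qquad|\partial h|\le C\big(|w'|^2+\kappa|f'||w'|\big).$$
Moreover,
$$\partial\bar\partial(\kappa^2|f|^2)\ge\kappa^2|f'|^2-C\kappa|f'||w'|-C|w'|^2\ge\tfrac12\kappa^2|f'|^2-C|w'|^2.$$

For a large absolute constant $A$, the bounded function $Y=\kappa^2|f|^2+A|w|^2$ therefore satisfies $|h|^2+|\partial h|\le C\Delta Y$. The two facts above give a function $b$, with $|b|\le C$ on $\mathbb T$, such that $u-b$ is in the disc algebra. Thus some polynomial $y$ satisfies $|y-u|\le C$ on $\mathbb T$.

For $v=wy$ we obtain $|v-\kappa^2f|\le C|w|$ on $\mathbb T$. Since $|\kappa^2f|\le1$, and $|\kappa^2f-f|\le32|w|$ on $\Omega$, both claims follow. ∎

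## Appendix B

*Proof of Proposition 4.* Put $d=tp$. If $\nu<d$, then $G_0$ itself has order at most $C2^tpk$. So assume that $\nu\ge d$. The $d$-th derivative of $\omega\mapsto L(j\omega)$ is then bounded by
$$\frac{\nu(\nu+1)\cdots(\nu+d-1)}{(8\nu)^d}\le4^{-d}.$$
Its Taylor polynomial $P_x$ of degree less than $d$ at a real point $x$ satisfies
$$|P_x(\omega)-L(j\omega)|\le y_x^{-d},\qquad y_x:=\frac d{|\omega-x|}.$$

The set $\mathcal E=\{\omega:|Z(j\omega)|>2^{-t}\}$, with the poles included, is a union of $2k+1$ intervals. Boole's identity (see Loomis 1946) states that, for $\alpha_i>0$ and $\tau>0$, the set where $|\sum_i\alpha_i/(\omega-\omega_i)|>\tau$ has measure $2\sum_i\alpha_i/\tau$. Hence $|\mathcal E|\le C2^tpk$.

Let $\mathcal X$ consist of the points of $(d/2)\mathbb Z$ within distance $d/2$ of $\mathcal E$. Then $d\,\#\mathcal X\le C2^tpk$. The rational function
$$A(\omega)=\frac{\sum_{x\in\mathcal X}y_x^{2d}P_x(\omega)}{1+\sum_{x\in\mathcal X}y_x^{2d}}$$
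has degree at most $2d\,\#\mathcal X$ and no poles on the extended real line.

Let $y=\max_xy_x$. At most five points $x$ have $y_x\ge1$, and the sum of $y_x^d$ over the others is at most $2\sum_{i\ge0}(1+i/2)^{-2}$. Therefore
$$|A(\omega)-L(j\omega)|\le\frac{1+\sum_xy_x^d}{1+\sum_xy_x^{2d}}\le C\,\frac{1+y^d}{1+y^{2d}}.$$

This is at most $C$ everywhere. It is at most $C2^{-d}$ on $\mathcal E$, where $y\ge2$. Outside $\mathcal E$ we have $|H|^p\le|Z|^p\le2^{-d}$. Thus $|G_0-H^pA|\le C2^{-d}$ on the whole axis. Apply Proposition 2 with centre $H^pA$, constant radius and $B=1$, and symmetrize. ∎

## Appendix C

*Proof of Proposition 8.* We may assume that $\Omega$ is nonempty.

*Step 1: boundary values.* Let $\Pi=\{\zeta\in\mathbb T:|w(\zeta)|\le1/4\}$. Since $|w|^2$ is rational of degree at most $2r$ on $\mathbb T$, this set has at most $2r$ components. On it, $|\rho|\ge\sqrt{15}/4$ and $|g/\rho-1|<1/3$. Hence $\operatorname{Re}\phi\le3$, and on each component $\operatorname{Im}\phi$ is within $1$ of a continuous branch of $-\arg\rho$.

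The function $\rho/\bar\rho$ is either constant or takes each value at most $2r$ times on $\mathbb T$. So the total variation of $\arg\rho$ on $\Pi$ is at most $2\pi r$. Consequently, there is a set $Y$ of at most $Cr$ integers such that every point of $\operatorname{Im}\phi(\Pi)$ is within $1$ of $Y$.

Fix a branch of $\lambda=-\log(4w)$. For an open interval $I$, define
$$Y_I=\{y\in Y:\operatorname{dist}(y,I)\le1\},\qquad A_I=\{\operatorname{Im}\lambda(z):z\in\mathbb D,\ |w(z)|=\tfrac14,\ \operatorname{Im}\phi(z)\in I\},$$
and put $\beta(I)=|A_I|+\#Y_I$. The set $A_I$ is open by the open mapping theorem, and it is empty if $w$ is constant. A nonconstant $w$ takes each value at most $r$ times, so $\sum|A_I|\le2\pi r$ over any disjoint family of intervals. If the intervals also have length at least $16$, each $y$ belongs to at most two sets $Y_I$. For such families,
$$\sum_I\beta(I)\le Cr.\tag{9}$$

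*Step 2: interior values.* Let $z_0\in\Omega\cap\mathbb D$, write $\phi(z_0)=a+j\omega$, and put $I=I(z_0)=(\omega-8a^2,\omega+8a^2)$. We claim that
$$\beta(I)\ge1,\qquad|I|^{1/4}\le8\beta(I).\tag{10}$$

Let $\varpi(s,A)=\frac1\pi\int_A\operatorname{Re}(s-jt)^{-1}dt$ denote harmonic measure in the right half-plane. On the open set $W=\{z\in\mathbb D:|w|<1/4,\ \operatorname{Im}\phi\in I\}$, consider
$$h=\varpi(\lambda,A_I)+2\varpi(\phi,\mathbb R\setminus I)+4\sum_{y\in Y_I}\operatorname{Re}\frac1{\phi-jy}.$$
All three terms are nonnegative and harmonic. A boundary point $z$ of $W$ is of one of three kinds:

- If $\operatorname{Im}\phi(z)$ is an endpoint of $I$, the second term is at least $1$.
- If $\operatorname{Im}\phi(z)\in I$ and $z\in\mathbb T$, then $z\in\Pi$, and the third term is at least $1$.
- Otherwise $z\in\mathbb D$, $|w(z)|=1/4$ and $\operatorname{Im}\lambda(z)\in A_I$, so the first term tends to $1$.

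The minimum principle gives $h(z_0)\ge1$. Since $\operatorname{Re}\lambda(z_0)>1$, the first term at $z_0$ is at most
$$\frac2\pi\arctan\frac{|A_I|}2\le1-\frac1{|A_I|+2}.$$
The second term is at most $1/(6a)$, and the third is at most $4\,\#Y_I/a$. Hence
$$1\le a\le(|A_I|+2)\big(\tfrac16+4\,\#Y_I\big).$$
This is impossible if $\beta(I)<1$. Thus $\beta(I)\ge1$ and $a\le15\beta(I)^2$, which proves (10).

*Step 3: covering.* By (9) and (10), the intervals $I(z_0)$ have bounded length. Vitali's lemma gives a disjoint subfamily such that every $I(z_0)$ lies in the fivefold dilate of one of its members. Again by (9) and (10), this subfamily is finite and satisfies $\sum|I|^{1/4}\le Cr$.

Let $J_i$ be the components of the union of the dilates. Subadditivity of $x^{1/4}$ gives $\sum_i|J_i|^{1/4}\le Cr$. If $I(z_0)\subset J_i$, then $\operatorname{Re}\phi(z_0)\le|J_i|$, and $\operatorname{Im}\phi(z_0)$ is at distance at least $8$ from the complement of $J_i$. By continuity, the required inclusion extends to $\Omega\cap\mathbb T$. ∎

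## Appendix D

*Proof of Proposition 9.* By scaling, assume that $d=1$. For $N\ge1$, let $S=\{t:1\le\min_i|t-x_i|\le N\}$. We suppose that no measure on $S$ satisfies (8), and show that $\log N\le C\sqrt n$.

*Step 1: duality.* The vectors $\big((t-x_i)^{-2}\big)_{i=1}^k$, $t\in S$, form a compact set with positive entries, so they generate a closed convex cone. This cone misses the box defined by (8). Strict separation and normalization give real numbers $\lambda_i$ such that
$$Q(t):=\sum_i\frac{\lambda_i}{(t-x_i)^2}\le0\ \text{ on }S,\qquad\sum_i\lambda_i=1,\qquad\sum_i\frac{|\lambda_i|}{a_i}<1.\tag{11}$$
Note that $k\le n$ and $\sum_i|\lambda_i|\le\max_ia_i\le n^4$.

*Step 2: greedy cancellation.* Regard $\lambda_i$ as a charge at $x_i$. While negative charge remains, choose a closest pair of oppositely charged points and cancel as much charge as possible. At step $e$, let $c_e$ be the amount cancelled, $v_e$ the negative point, and $\ell_e$ the distance between the two points.

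The lengths $\ell_e$ are nondecreasing. Each step exhausts some point $x_{i(e)}$, so the map $e\mapsto i(e)$ is injective and $c_e\le|\lambda_{i(e)}|$. After all steps of length at most $y$, the remaining positive charge is
$$M(y)=1+\sum_{\ell_e>y}c_e\in[1,n^4].$$

*Step 3: one range of scales.* Let $1\le y_0\le y_1\le N$. Put $M=M(y_1)$ and $\gamma_e=c_e/M$. We claim that
$$\log\frac{y_1}{2n^7y_0}\le9+15\sum_{y_0<\ell_e\le y_1}\sqrt{\gamma_e}.\tag{12}$$
We may assume that the left side is positive.

Let $M\pi_i$ be the positive charge left at $x_i$ after all steps of length at most $y_1$, so that $\sum_i\pi_i=1$. If $\pi_i>0$, the greedy rule gives
$$|x_i-v_e|\ge\min(\ell_e,y_1)\quad\text{for every }e.\tag{13}$$
Define
$$P(t)=\sum_i\frac{\pi_i}{(t-x_i)^2},\qquad d\nu(t)=\sum_i\pi_i\,\mathbf 1\Big\{n^6y_0\le t-x_i\le\frac{y_1}{2n}\Big\}\frac{dt}{t-x_i}.$$
The mass of $\nu$ is the left side of (12), and $d\nu\le\sqrt P\,dt$ by the Cauchy–Schwarz inequality.

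The density of $\nu$ is at most $1/(n^6y_0)$. So the points at distance less than $n^5y_0$ from some $x_i$ have $\nu$-measure at most $2$. Let $T$ be the rest of the support of $\nu$. Then $T\subset S$ and $|T|\le y_1/2$.

The pair cancelled at step $e$ contributes at least $-c_e\Gamma_e$ to $Q$, where
$$\Gamma_e(t)=\min\big\{|t-v_e|^{-2},\,2\ell_e|t-v_e|^{-3}\big\}.$$
The negative charge left after the steps of length at most $y_1$ has total size less than $M$. By (13), it is at distance at least $y_1/2$ from $T$. Thus $Q\le0$ implies that, on $T$,
$$1\le\min\Big\{1,\frac4{y_1^2P}\Big\}+\sum_{\ell_e\le y_1}\min\Big\{1,\frac{\gamma_e\Gamma_e}P\Big\}.\tag{14}$$

We integrate (14) over $T$ against $\nu$, using $\min(1,x)\le\sqrt x$. The first term contributes at most $2|T|/y_1\le1$. For any $b>0$, the contribution of step $e$ from $|t-v_e|\ge b$ is at most
$$\int_{|t-v_e|\ge b}\sqrt{\gamma_e\Gamma_e}\,dt\le4\sqrt{2\gamma_e\ell_e/b}.\tag{15}$$

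For the steps with $\ell_e\le y_0$, take $b=n^5y_0$, which covers all of $T$. Since $\sum_e\sqrt{\gamma_e}\le\sqrt{n\cdot n^4}$, these steps contribute at most $6$ in total.

For a step with $y_0<\ell_e\le y_1$, take $b=\ell_e/2$, so that (15) gives $8\sqrt{\gamma_e}$. On the remaining interval $|t-v_e|<\ell_e/2$, (13) shows that $\frac23h\le\sqrt P\le2h$, where $h=\sqrt{P(v_e)}$. This interval contributes at most
$$\int_{\mathbb R}\min\Big\{2h,\frac{3\gamma_e}{2hx^2}\Big\}\,dx=4\sqrt{3\gamma_e}\le7\sqrt{\gamma_e}.$$
Adding these bounds proves (12).

*Step 4: summation over scales.* For integers $0\le l\le4\log_2n$, the intervals $\{y\in[1,N]:2^l\le M(y)<2^{l+1}\}$ partition $[1,N]$. Let $y_0\le y_1$ lie in the $l$-th one. The steps in (12) then satisfy $\sum\gamma_e\le1$. Split them into two groups.

- The steps with $a_{i(e)}>2^{l/2}$ number at most $n2^{-l/8}$. For them, $\sum\sqrt{\gamma_e}\le\sqrt n\,2^{-l/16}$.
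- The other steps number at most $n$, and (11) gives $\sum c_e\le2^{l/2}$. For them, $\sum\sqrt{\gamma_e}\le\sqrt n\,2^{-l/4}$.

By (12), the logarithmic length of the $l$-th interval is at most $\log(2n^7)+9+30\sqrt n\,2^{-l/16}$. Summing over $l$ gives $\log N\le C\log^2(2n)+C\sqrt n\le C\sqrt n$. ∎

## Appendix E

*Proof of Proposition 11.* Let $\eta=\min\{1/100,\,1/(80C_0)\}$. With $b_i$ and $\delta$ as in (5), put
$$M=\Lambda^2,\qquad\kappa=\lceil512(M+3)r/\eta^3\rceil,\qquad B=(b_1\cdots b_r)^\kappa.$$
By the maximum principle, $|e^\chi-\rho|\le\eta$ on $\overline{\mathbb D}$. In particular, $\operatorname{Re}\chi\le1$.

*Step 1: consistency of branches.* Let $\zeta,\xi\in\mathbb T$, with $|w(\zeta)|\le1/2$ and $\delta(\zeta,\xi)\le\eta$. Euclidean distance from an endpoint increases along a hyperbolic geodesic, and each $b_i$ maps geodesics to geodesics. Hence $\delta(\zeta,z)\le\eta$ for every $z$ on the geodesic joining $\zeta$ and $\xi$. By (5), $|e^{\chi(z)}-\rho(\zeta)|\le2\eta$ there. Since $|\rho(\zeta)|\ge\sqrt3/2$, continuity of $\chi$ gives
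$$|\chi(\xi)-\chi(\zeta)|\le5\eta.\tag{16}$$

*Step 2: rational approximation on the circle.* Let $dm$ be normalized arc length. Every finite Blaschke product $b$ satisfies
$$\int\frac{|b(\xi)-b(\zeta)|^2}{|\xi-\zeta|^2}\,dm(\xi)=|b'(\zeta)|,\qquad\zeta\in\mathbb T.$$
Thus
$$\mathcal K(\zeta,\xi)=\frac{|B(\xi)-B(\zeta)|^2}{|B'(\zeta)|\,|\xi-\zeta|^2}$$
is a probability density in $\xi$. Since $|B'|=\kappa\sum_i|b_i'|$ on $\mathbb T$,
$$\int\delta(\zeta,\xi)^2\,\mathcal K(\zeta,\xi)\,dm(\xi)\le r\sum_i\frac{4|b_i'(\zeta)|}{|B'(\zeta)|}=\frac{4r}\kappa.$$

Put $a(\zeta)=\int\chi(\xi)\,\mathcal K(\zeta,\xi)\,dm(\xi)$. As a function of $\zeta$, the divided difference of $B$ is a polynomial of degree less than $\kappa r$ over the denominator of $B$. Hence $a$ is a quotient of trigonometric polynomials of degree less than $\kappa r$, with positive denominator. It satisfies $|a|\le\Lambda$ and $\operatorname{Re}a\le1$. By (16) and Chebyshev's inequality,
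$$|a-\chi|\le5\eta+\frac{8\Lambda r}{\kappa\eta^2}\le6\eta\quad\text{on }\mathbb T\cap\{|w|\le1/2\}.\tag{17}$$

*Step 3: stable rational approximation.* On $\mathbb T$, define
$$\theta=\frac{|4w|^{2\kappa}}{1+|4w|^{2\kappa}},\qquad\gamma=(1-\theta)a-\theta M,\qquad\varrho=6\eta(1-\theta)+\theta(M+3).$$
These are rational of degree at most $C\kappa r$. We have $\theta\le\eta/(M+3)$ where $|w|\le1/8$, and $1-\theta\le\eta/(M+3)$ where $|w|\ge1/2$.

Since $|\chi+M|^2\le M+2M+M^2\le(M+2)^2$,
$$|\chi-\gamma|\le(1-\theta)|\chi-a|+\theta(M+2)\le\varrho.$$
The last inequality follows from (17) if $|w|\le1/2$, and from $2\Lambda(1-\theta)\le\eta\le\theta$ otherwise.

Proposition 2 gives a stable $\hat\chi\in\chi+B\mathcal H_\infty$ of degree at most $C\kappa r$ with $|\hat\chi-\gamma|\le\varrho$. Consequently, $\operatorname{Re}\hat\chi\le3$ and $\|\hat\chi-\chi\|\le2(M+3)$. Also $|\hat\chi-\chi|\le14\eta$ on $\mathbb T\cap\{|w|\le1/8\}$.

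Now let $z\in\Omega\cap\mathbb D$, and put $t=\sum_i(1-|b_i(z)|^2)$. With respect to harmonic measure at $z$, the mean of $|b_i-b_i(z)|^2$ is $1-|b_i(z)|^2$. So the mean of $\delta(z,\cdot)^2$ is at most $rt$. By (5), the set $\mathbb T\cap\{|w|>1/8\}$ has harmonic measure at most $256rt$. Also $|B(z)|\le e^{-\kappa t/2}$. The Poisson formula for $(\hat\chi-\chi)/B$ now gives
$$|\hat\chi(z)-\chi(z)|\le e^{-\kappa t/2}\big(14\eta+512(M+3)rt\big)\le15\eta.$$

After symmetrization, we have a real stable $\hat\chi$ of degree at most $Cr^2\Lambda^2$ with
$$\operatorname{Re}\hat\chi\le3,\qquad\|\hat\chi\|\le3M+6,\qquad|\hat\chi-\chi|\le15\eta\ \text{ on }\Omega.$$

*Step 4: exponentiation and correction.* Let $n=\lceil(3M+6)^2/\eta\rceil$ and $V=(1+\hat\chi/n)^n$. This is a real unit of degree at most $Cr^2\Lambda^6$. It satisfies $|\log V-\hat\chi|\le\eta$, so $\|V\|\le e^4$. On $\Omega$, the function $f=e^\chi/V-1$ has modulus at most $e^{16\eta}-1\le20\eta$.

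Proposition 3 gives $v$ with $\|v\|\le1/4$ and $|v-f|\le|w|/4$ on $\Omega\cap\mathbb T$. We then have $|V(1+v)-\rho|\le A|w|$ on $\mathbb T$, for an absolute constant $A$. On $\Omega\cap\mathbb T$, this follows from
$$V(1+v)-\rho=V(v-f)+(e^\chi-\rho).$$
Elsewhere it follows from $|w|\ge1/16$.

At each point of $\mathbb T$, consider the following inequality in $x\in\mathbb C$:
$$16|x|^2+A^{-2}\,|FV(1+x)-R|^2\le3.\tag{18}$$
Its left side is at most $2$ for $x=v$. Completing the square shows that (18) describes a disc of positive radius, whose centre and squared radius are rational of degree at most $Cr^2\Lambda^6$.

By Proposition 2, some stable rational $\hat v$ of degree at most $Cr^2\Lambda^6$ satisfies (18). The constraint is convex and $F,V,R$ are real, so we may symmetrize $\hat v$. Since $\|\hat v\|\le\sqrt3/4<1$, the function $U=FV(1+\hat v)$ is a real unit, and (18) gives $\|U-R\|\le\sqrt3A$. ∎
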